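# The Exchange Rate Between Decision-Makers and Cases in Assumption-Free Analysis of Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of variation among doctors or judges usually observe many agents and few cases from each. One hopes that the number of agents makes up for the small caseloads, even with no model of their policies and no overlap in the cases they see. We determine how far this can go. Take $N$ i.i.d. agents with $R$ i.i.d. cases each, a finite context space of any size, and any bounded score of an agent's behavior. Suppose that the average score can be estimated to error $\epsilon$ in every population. We show that the score of any single agent can then be estimated to error $3\epsilon$ from $n_{\rm eff}\,\mathrm{polylog}(R)/\epsilon^2$ of that agent's cases, where
$$n_{\rm eff}=R\cdot\min\{R,\log N\}\cdot\max_{j\ge3}\,\min\{N,R^{j-2}\}^{1/j}.$$
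For any fixed $\omega>0$, large $R$ and $N\ge\log^4R$, we construct scores that pooling estimates accurately but that need $n_{\rm eff}^{1-\omega}$ cases from one agent at constant accuracy. The largest possible gain from pooling thus starts as a factor $N^{1/3}$, then follows a staircase with infinitely many plateaus. We also derive limits on finding regions of heterogeneity.

## 1 Introduction

Records of human decisions tend to be wide and shallow. The diabetes cohort of Lim et al. (2021), for example, has over 400 practices with fewer than nine patients each on average. Those authors search such data for regions of contexts in which decision-makers disagree. They emphasize two features of their approach: it fits no agent-specific model, and it needs no overlap between the agents' case mixes.

Their objective summarizes each agent by one number, the mean residual on the region. An agent who is lenient on half of the region and strict on the other half can therefore go unnoticed. Finer measures of disagreement would need far more cases if evaluated one agent at a time. This leads to a general question: *without assumptions on policies or case mixes, how many cases can be replaced by observing more agents?*

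For any one measure, this is a minimax problem. We solve it in the worst case over all bounded measures. The immediate bound is that $N$ agents with $R$ cases are worth at most $NR$ cases from one agent, since all agents might be identical. The known results for populations of coins suggest a much smaller gain, a factor of $\log N$. Neither is the answer.

In Section 2, we express heterogeneity objectives as averages of agent-level scores. In Section 3, we convert any pooled estimator into a single-agent estimator (Theorem 1) and show that the exponents of the conversion are optimal (Theorem 2). The main ingredient is a dimension-free bound on the second-order part of any statistic whose mean is bounded under all distributions. In Section 4, we show that the limit also applies to choosing between two regions, and that a few atypical agents can hide any difference beyond it.

These results describe the most that pooling can achieve. The scores that attain the bound are built from random tensors, and a particular score of practical interest may gain less. We do not consider computation.

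## 2 Characterizing Heterogeneity through Scores

### 2.1 Notation

A case is a pair $Z=(X,Y)$ of a context and a decision, in a finite set $\mathcal Z=\mathcal X\times\{0,1\}$. No bound depends on $|\mathcal X|$, so continuous features may be discretized arbitrarily finely. An *agent* is a distribution $P$ on $\mathcal Z$, which specifies both a case mix and a policy. A *population* $\Pi$ is any finitely supported distribution over agents.

We write $\Pi^{(n)}=\int P^{\otimes n}\,d\Pi(P)$ for the law of $n$ cases from one random agent. The pooled data have law $(\Pi^{(R)})^{\otimes N}$. Throughout, $N,R\ge3$, logarithms are natural, and $C$ denotes universal constants that may change between occurrences.

### 2.2 Heterogeneity as an Average Score

**Definition 1 (Score).** A score is a function $T$ from agents to $[-1,1]$. Its population value is $\Pi T=\int T\,d\Pi$.

Fix a region $S\subseteq\mathcal X$ and a reference policy $f:\mathcal X\to[0,1]$. As in the analysis of Lim et al., we treat $f$ as given. With equal caseloads, their partially maximized objective satisfies $\mathbb P(S)L(S)=\Pi T_S$, where
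$$T_S(P)=\max\{0,\ \mathbb E_P[(Y-f(X))\mathbf 1\{X\in S\}]\}.$$
One finer score lets each agent have its own subregion of $S$, chosen from a hypothesis class. Another is the pointwise deviation $\mathbb E_P[\,|\mathbb E_P[Y\mid X]-f(X)|\,\mathbf 1\{X\in S\}]$. A causal reading of these scores requires no unmeasured confounding. Our results concern their estimation and do not use that assumption.

### 2.3 Formalizing the Value of Pooling

**Definition 2 (Pooled and Single-Agent Error).** Let
$$\varepsilon_{N,R}(T)=\inf_{\hat\theta}\sup_\Pi\big(\mathbb E(\hat\theta-\Pi T)^2\big)^{1/2},\qquad \delta_n(T)=\inf_{\hat T}\sup_P\big(\mathbb E(\hat T-T(P))^2\big)^{1/2}.$$
Here $\hat\theta$ sees the pooled data, and $\hat T$ sees $n$ independent cases from $P$.

**No Overlap**: The first supremum ranges over all populations. Agents may see disjoint sets of contexts, and some may specialize in very few. A pooled estimator must remain accurate in the presence of such agents, and this is what drives our upper bound.

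## 3 Trading Agents for Cases

With $j$ ranging over integers, define
$$\Gamma=\max_{j\ge3}\min\{N,R^{j-2}\}^{1/j},\qquad n_0=\min\big\{R\,\Gamma\log^{10}(NR),\ R^2\min\{R,\log N\}\big\}.$$
Then $1\le\Gamma\le\min\{N^{1/3},R\}$ and $n_{\rm eff}=R\,\Gamma\min\{R,\log N\}$. All proofs are in the Appendix.

### 3.1 Conversion Algorithm

By convex duality, a pooled estimator can be replaced by the average over agents of one statistic $g$ of $R$ cases. This statistic has bias at most $2\varepsilon_{N,R}(T)$ for every agent, but its variance may be of order $N$. Algorithm 1 reduces the variance by resampling.

> **Algorithm 1: Scoring a single agent**
>
> **Input:** $n\ge Cn_0$ cases from one agent, and the statistic $g$ of Lemma 8.
>
> 1. Draw $n'\sim\mathrm{Poi}(n/2)$. If $n'>n$, output 0. Otherwise keep the first $n'$ cases.
> 2. If the first term attains the minimum in $n_0$, retain each case independently with probability $2R/n$. Otherwise replace each case by an independent $\mathrm{Poi}(2R/n)$ number of copies.
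> 3. Evaluate $g$ on $R$ of the resulting cases, drawn without replacement. Use 0 if there are fewer than $R$.
>
> **Output:** The expectation of this value over steps 2 and 3, divided by $\mathbb P(\mathrm{Poi}(R)\ge R)$ and clipped to $[-1,1]$.

**Theorem 1 (Limit of Pooling).** For every finite $\mathcal X$, every score $T$ and every $n\ge1$,
$$\delta_n(T)\le2\,\varepsilon_{N,R}(T)+C\sqrt{n_0/n}.$$
Moreover, $n_0\le C\,n_{\rm eff}\log^{20}R$.

Some additive term is needed. A linear score can have pooled error tending to zero with $N$, while its single-agent error is of order $n^{-1/2}$.

### 3.2 Optimality of the Exchange Rate

**Theorem 2 (Attaining the Limit).** For each integer $j\ge3$ there are positive constants $c_j,C_j,R_j$ with the following property. Let $R\ge R_j$, and suppose that either

- (a) $N\ge\log^4R$ and $n\le c_j\,R\min\{N,R^{j-2}\}^{1/j}/\log^2R$, or
- (b) $\log N\ge\log^2R$ and $n\le c_j\big(R^2\min\{R,\log N\}/\log^3R\big)^{1-1/j}$.

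Then some score $T$ on some finite context space has
$$\varepsilon_{N,R}(T)\le C_j/\log R\qquad\text{and}\qquad\delta_n(T)\ge c_j.$$
In particular, for each fixed $\omega\in(0,1)$, the conclusion holds for all large $R$, all $N\ge\log^4R$ and all $n\le n_{\rm eff}^{1-\omega}$, with constants depending only on $\omega$.

**Table 1:** The effective caseload, up to powers of $\log R$.

| Number of agents | $n_{\rm eff}$ |
|---|---|
| $N\le R$ | $RN^{1/3}$ |
| $R\le N\le R^{4/3}$ | $R^{4/3}$ |
| $R^{4/3}\le N\le R^2$ | $RN^{1/4}$ |
| $R^2\le N\le R^{5/2}$ | $R^{3/2}$ |
| higher powers of $R$ | further steps, approaching $R^2$ |
| $R^{\log R}\le N\le e^R$ | $R^2\log N$ |
| $N\ge e^R$ | $R^3$ |

**Interpretation**: For $N=R^b$, the optimal exponent of $R$ is $1+\max_{j\ge3}\min\{b,j-2\}/j$. It is constant on each interval $j-2\le b\le(j-2)(j+1)/j$. It is also always below 2, so no polynomial number of agents is worth as much as squaring the caseload.

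### 3.3 Origin of the Cube Root

For $\Lambda\in[0,\infty)^{\mathcal Z}$, let $|\Lambda|=\sum_z\Lambda_z$, and let $\xi\sim\mathrm{Poi}(\Lambda)$ have independent Poisson coordinates. A bounded function $\gamma$ defines $H(\Lambda)=\mathbb E\gamma(\xi)$, which extends to an entire function of $\Lambda$. We call $\gamma$ the kernel of $H$. The Poisson chaos identity (Last and Penrose, 2011) states that
$$\operatorname{Var}\gamma(\xi)=\sum_{j\ge1}\frac{\|\partial^jH\|_\Lambda^2}{j!},\qquad\|\partial^jH\|^2_\Lambda=\sum_{z_1,\dots,z_j}\Lambda_{z_1}\cdots\Lambda_{z_j}\big(\partial_{z_1\cdots z_j}H(\Lambda)\big)^2.\tag{1}$$
For $m\ge1$, call $H$ *$(K,m)$-bounded* if $|H|\le K$ at all nonnegative $\Lambda$ and $|\gamma|\le Ke^m$.

**Proposition 1 (Variance by Order).** If $H$ is $(1,m)$-bounded and $|\Lambda|\le e^m$, then
$$\|\partial H\|_\Lambda^2\le Cm^4,\qquad\|\partial^jH\|_\Lambda^2\le(Cm^{10})^j\,|\Lambda|^{j-2}\quad(j\ge2).$$

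We apply this with $|\Lambda|=R$ and $m=\log(NR)$. Pooling tolerates variance $N$, but the first two orders can carry only a polylogarithmic part of it. Order $j\ge3$ can carry about $\min\{N,R^{j-2}\}$. Multiplying the caseload by $t$ divides the order-$j$ variance by $t^j$, so $t\approx\Gamma$ controls every order.

## 4 Consequences for Finding Regions

Ranking two regions can be no easier than estimating their difference.

**Corollary 1 (Choosing a Region).** Let two regions have scores $T_0,T_1$ with values in $[0,1]$, and put $T=T_1-T_0$. Suppose that for some $c>0$ there are agents $P_+,P_-$ with $T(P_+)\ge c$ and $T(P_-)\le-c$. If a pooled procedure selects $\hat\imath\in\{0,1\}$ with $\mathbb E[\max_i\Pi T_i-\Pi T_{\hat\imath}]\le\epsilon$ for every $\Pi$, then
$$\delta_n(T)\le8\epsilon/c+C\sqrt{n_0/n}.$$

An analyst may be willing to assume overlap, or a parametric model, for most agents. The next result shows that a small fraction of exceptions restores the limit. These exceptions are ordinary agents with i.i.d. cases, and no record is corrupted.

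**Theorem 3 (Masking).** There is a universal $C$ with the following property. Let $\Pi_0,\Pi_1$ be populations and $\eta\in(0,1)$. Suppose that for some $n$,
$$\mathrm{TV}(\Pi_0^{(n)},\Pi_1^{(n)})+C\sqrt{n_0/n}<\eta.$$
Then there are populations $\Pi_0',\Pi_1'$ such that the laws of the pooled data from $(1-\eta)\Pi_0+\eta\Pi_0'$ and $(1-\eta)\Pi_1+\eta\Pi_1'$ are within total variation $1/10$.

**Example**: Take disjoint regions $S_0,S_1$ of $k$ contexts each, with uniform assignment. Under $\Pi_i$, each agent follows a private, uniformly random deterministic rule on $S_i$ and tosses a coin on the other region. Thus $S_i$ is the region of heterogeneity. Two cases per agent reveal $i$ when $N$ is large, through repeated contexts.

However, $\mathrm{TV}(\Pi_0^{(n)},\Pi_1^{(n)})\le n^2/(4k)$, since the laws agree when no context repeats. If $k\ge Cn_0^2/\eta^5$, a fraction $\eta$ of atypical agents therefore makes every procedure fail with probability at least $0.45$ for some $i$. As $n_0\le R^3$, one such $k$ works for all $N$. We do not claim that this threshold is sharp for the example.

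## 5 Related Work

**Regions of Heterogeneity**: Lim et al. (2021) bound the error of one iteration of their algorithm under a two-group model. We study the premise of their approach, for all bounded scores and without that model. Aliakbarpour et al. (2023) ask a related question about the number of samples per task in metalearning.

**Populations of Parameters**: When each agent is a coin, Tian et al. (2017) and Vinayak et al. (2019) improve the Wasserstein error $R^{-1/2}$ to $\max\{R^{-1},(R\log N)^{-1/2}\}$, given enough agents. At vanishing error, this corresponds to a caseload of $R\min\{R,\log N\}$. Data amplification (Hao and Orlitsky, 2019) also gives a logarithmic gain, relative to plug-in estimators. We know of no earlier general bound with a cube-root dependence on $N$, or with plateaus.

**Duality**: Lemma 8 is a version of the duality of Polyanskiy and Wu (2019), which builds on Donoho and Liu (1991). We include a proof to obtain a uniform bound on the statistic.

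**Query Complexity**: Chailloux (2019), using the small-range argument of Zhandry (2015), shows that quantum speedups for permutation-symmetric functions are at most cubic. The $R^3$ ceiling in Theorem 1 is essentially that argument in statistical form. Our contribution is the dependence on $N$. Huang et al. (2026) sharpen the comparison for quantum algorithms. Trade-offs between degree and coefficient size over bits appear in Bogdanov et al. (2019).

**Random Tensors**: That random multilinear forms are small on the sphere despite having many coefficients is classical (see, e.g., Varopoulos, 1974). Lemma 9 adapts the second-moment method for spiked tensors (Montanari et al., 2015).

## 6 Discussion

We have determined, up to an arbitrarily small loss in the exponent, the most that pooling can save when nothing is assumed about the agents. It can save a polynomial factor. Still, every score that it estimates uniformly could be evaluated agent by agent at the caseload in Table 1, up to logarithms and the dependence on accuracy. Larger savings require restrictions on the agents.

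Our extremal scores are not explicit, and it is open whether a score in practical use attains the cube-root gain. We have not optimized the logarithmic factors, so the bounds do not give numerical guidance at very small caseloads. The costs of learning $f$ and of searching a large class of regions are separate from the cost studied here.

## Appendix: Proofs of Theoretical Results

Section A.1 proves Proposition 1. Sections A.2 and A.3 prove Theorem 1 and its consequences. Section A.4 proves Theorem 2.

### A.1 Proof of Proposition 1

The method is to find paths of intensities along which $H$ is bounded on a real interval and at most $e^{Cm}$ on a complex disc. We write $e_z$ for a coordinate vector and $\langle\phi,\phi'\rangle_\Lambda=\sum_z\Lambda_z\phi_z\phi'_z$. Products of vectors are coordinatewise. The function $\partial_zH$ has kernel $\gamma(\xi+e_z)-\gamma(\xi)$.

**Lemma 1.** Let $m\ge1$, and let $\psi$ be entire, with $|\psi|\le K$ on $[0,1]$ and $|\psi|\le Ke^m$ on $\{|s|\le2\}$. Then $|\psi'|\le CKm^2$ and $|\psi''|\le CKm^4$ on $[0,1]$.

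*Proof.* The $i$th Taylor coefficient has modulus at most $Ke^m2^{-i}$. Truncate at degree $d=\lceil2m\rceil$. On $[0,1]$, the remainder is at most $K$, and its first two derivatives are at most $CKd^2$. The truncation is thus bounded by $2K$. Apply Markov's inequality once or twice: a polynomial $p$ of degree at most $d$ has $\sup_{[0,1]}|p'|\le2d^2\sup_{[0,1]}|p|$. ∎

Given weights $w\in(0,1]^{\mathcal Z}$ and $s\in(0,1]$, let $(z_i)_{i\in I}$ be a Poisson process with intensity $\Lambda_z/(sw_z)$. The *atomization* of $\Lambda$ is
$$\Lambda^s=\sum_{i\in I}v_ie_{z_i},\qquad v_i=sw_{z_i}.$$

**Lemma 2.** Let $H$ have a kernel bounded by $M$.

(i) Let $\phi$ be a bounded random real vector and $\phi'$ an independent copy. For complex $s$,
$$|\mathbb EH(\Lambda(1+s\phi))|\le M\big(\mathbb E\exp(|s|^2\langle\phi,\phi'\rangle_\Lambda)\big)^{1/2}.$$

(ii) For a fixed vector $b\ge0$, the map $s\mapsto\mathbb EH(\Lambda^s+sb)$ extends to an entire function. It equals $H(\Lambda)$ at 0, and on $\{|s|\le2\}$ its modulus is at most $M\exp(C\sum_z\Lambda_zw_z+4|b|)$.

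*Proof.* (i) For $\xi\sim\mathrm{Poi}(\Lambda)$, we have $H(\Lambda(1+s\phi))=\mathbb E_\xi[\gamma\mathcal L_\phi]$, where $\mathcal L_\phi=\prod_ze^{-s\Lambda_z\phi_z}(1+s\phi_z)^{\xi_z}$. The Poisson generating function gives $\mathbb E_\xi[\mathcal L_\phi\overline{\mathcal L_{\phi'}}]=\exp(|s|^2\langle\phi,\phi'\rangle_\Lambda)$. Apply Cauchy–Schwarz to $\gamma$ and $\mathbb E_\phi\mathcal L_\phi$.

(ii) After averaging over $\Lambda^s$, the coordinates of $\mathrm{Poi}(\Lambda^s+sb)$ remain independent. Coordinate $z$ has generating function
$$e^{\Lambda_z(x-1)}\exp\Big(sb_z(x-1)+\Lambda_z\sum_{i\ge2}\frac{(sw_z)^{i-1}(x-1)^i}{i!}\Big).$$
Norm power series in $x$ by the sum of the moduli of their coefficients. This norm is submultiplicative, and the display is an entire function of $s$ with values in the resulting Banach algebra. Its first factor has norm 1. For $|s|\le2$, the second has norm at most $\exp(4b_z+C\Lambda_zw_z)$. Multiply over $z$ and sum the coefficients against $\gamma$. ∎

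**Lemma 3.** If $H$ is $(K,m)$-bounded, then each $\partial_zH$ is $(CKm^2,m)$-bounded, and $\|\partial H\|_\Lambda\le CKm^2$ for all $\Lambda\ge0$.

*Proof.* The function $H(\Lambda+se_z)=e^{-s}\sum_i\frac{s^i}{i!}\mathbb E\gamma(\xi+ie_z)$ has modulus at most $Ke^{m+4}$ for $|s|\le2$. Lemma 1 gives $|\partial_zH|\le CKm^2$. The kernel of $\partial_zH$ is bounded by $2Ke^m$, which proves the first claim.

If $\|\partial H\|_\Lambda\le\max_z|\partial_zH(\Lambda)|$, the second claim follows. Otherwise put $\phi_z=\partial_zH(\Lambda)/\|\partial H\|_\Lambda$. Then $|\phi_z|\le1$ and $\langle\phi,\phi\rangle_\Lambda=1$. Apply Lemmas 2(i) and 1 to $H(\Lambda(1+s\phi))$, whose derivative at 0 is $\|\partial H\|_\Lambda$. ∎

Lemma 3 alone bounds $\|\partial^2H\|_\Lambda^2$ by about $|\Lambda|$, which would allow a gain of $N^{1/2}$. To remove this factor, we express a test matrix as a difference of covariances of random perturbations. The perturbed intensities must stay nonnegative. The next lemma achieves this when the coordinates are heavy enough.

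**Lemma 4.** Let $H$ be $(1,m)$-bounded on a finite index set $I$. Let $v\in(0,1]^I$, let $a$ be a real $I\times I$ matrix, and let $L\ge m$. Suppose that
$$\sum_lv_la_{il}^2\le Lv_i\ \ \forall i,\qquad\sum_ia_{il}^2\le L\ \ \forall l,\qquad\sum_iv_i^2\le L,\qquad|I|\le e^L.\tag{2}$$
Then $\big|\sum_{i,l}v_iv_la_{il}\,\partial_{il}H(v)\big|\le CL^2m^4$.

*Proof.* **Factoring the matrix**: Put
$$V=\operatorname{diag}(v),\quad B=V^{1/2}aV^{1/2},\quad U=(BB^\top+V^2)^{1/4},\quad W=B^\top U^{-1},$$
so that $UW^\top=B$. The first condition in (2) gives $(U^4)_{ii}\le2Lv_i^2$. Hence
$$(U^2)_{ii}\le\sqrt{(U^4)_{ii}}\le\sqrt{2L}\,v_i,\qquad\|U^2\|_F^2=\operatorname{tr}U^4\le2L^2.$$
The square root is operator monotone, so $U^2\succeq V$. Therefore
$$(WW^\top)_{ll}\le(B^\top V^{-1}B)_{ll}=v_l\sum_ia_{il}^2\le Lv_l.$$
Also $W^\top W=U^{-1}BB^\top U^{-1}\preceq U^2$. The matrices $M_\pm=U\pm W$ thus satisfy $M_\pm^\top M_\pm\preceq4U^2$, and
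$$(M_\pm M_\pm^\top)_{ii}\le6Lv_i,\qquad\|M_\pm^\top M_\pm\|_F\le6L,\qquad M_+M_+^\top-M_-M_-^\top=2(B+B^\top).\tag{3}$$

**Perturbing the intensity**: Fix $M\in\{M_+,M_-\}$. Let $\kappa=1/(20L)$ and $\phi=\kappa V^{-1/2}M\zeta$, with $\zeta$ standard Gaussian. Then $\operatorname{Var}\phi_i\le6/(400L)$, so
$$\mathbb P(\|\phi\|_\infty>1)\le2e^Le^{-33L}\le e^{-10L}.$$
Put $\tilde\phi=\phi\,\mathbf 1\{\|\phi\|_\infty\le1\}$ and $\psi(s)=\mathbb EH(v(1+s\tilde\phi))$. Then $|\psi|\le1$ on $[0,1]$.

For independent copies, $\langle\tilde\phi,\tilde\phi'\rangle_v$ is either 0 or $\kappa^2\zeta^\top M^\top M\zeta'$. So for $|s|\le2$, by (3),
$$\mathbb E\exp(|s|^2\langle\tilde\phi,\tilde\phi'\rangle_v)\le1+\det\big(\mathrm{Id}-|s|^4\kappa^4(M^\top M)^2\big)^{-1/2}\le3.$$
Lemmas 2(i) and 1 now give
$$|\psi''(0)|=\Big|\sum_{i,l}v_iv_l\,\mathbb E[\tilde\phi_i\tilde\phi_l]\,\partial_{il}H(v)\Big|\le Cm^4.$$
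Since $|\partial_{il}H|\le4e^m$, Cauchy–Schwarz shows that replacing $\tilde\phi$ by $\phi$ changes this sum by at most $Ce^{2L}e^me^{-5L}\le C$. Hence
$$\kappa^2\Big|\sum_{i,l}\sqrt{v_iv_l}\,(MM^\top)_{il}\,\partial_{il}H(v)\Big|\le Cm^4.$$
Subtract the sums for the two signs, and use (3) and the symmetry of the Hessian. ∎

A general $\Lambda$ need not have heavy coordinates. We create them by atomization, with weights adapted to the Hessian, and then extrapolate back to $\Lambda$.

**Lemma 5.** If $H$ is $(K,m)$-bounded and $|\Lambda|\le e^m$, then $\|\partial^2H\|_\Lambda\le CKm^{10}$.

*Proof.* Take $K=1$ and write $\sigma=\|\partial^2H\|_\Lambda$. We may assume that $\sigma\ge Cm^4$ for a large $C$. Put
$$h_{zy}=\partial_{zy}H(\Lambda)/\sigma,\qquad r_z=\sum_y\Lambda_yh_{zy}^2.$$
Two applications of Lemma 3 give $|h_{zy}|\le1$ and $r_z\le1$. By definition, $\sum_z\Lambda_zr_z=1$.

**Choosing the weights**: Let $w_z=\max\{r_z,e^{-m}\}$ and $a_{zy}=h_{zy}\mathbf 1\{w_z\ge w_y\}$. Since $h$ is symmetric,
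$$\sum_z\Lambda_zw_z\le2,\qquad\sum_y\Lambda_ya_{zy}^2\le w_z,\qquad\sum_z\frac{\Lambda_za_{zy}^2}{w_z}\le1,\qquad\sum_{z,y}\Lambda_z\Lambda_ya_{zy}h_{zy}\ge\frac12.\tag{4}$$
Atomize $\Lambda$ with these weights. Set $a_{il}=a_{z_iz_l}$ for $i\ne l$ and $a_{ii}=0$, and let
$$J_s=\sum_{i,l}v_iv_la_{il}\,\partial_{z_iz_l}H(\Lambda^s).$$
The Mecke formula for pairs of distinct points of a Poisson process gives
$$\Psi(s):=\mathbb EJ_s=\sum_{z,y}\Lambda_z\Lambda_ya_{zy}\,\mathbb E\,\partial_{zy}H(\Lambda^s+sw_ze_z+sw_ye_y).$$
By Lemma 2(ii) and (4), $\Psi$ extends to an entire function with $|\Psi|\le e^{Cm}$ on $\{|s|\le2\}$ and $\Psi(0)\ge\sigma/2$.

**Bounding $\Psi$ on the interval**: Fix $s\in(0,1]$ and let $L=C_0m/s$, with $C_0$ large. A sum over a Poisson process with terms in $[0,1]$ and mean $\mu$ exceeds $L$ with probability at most $e^{2\mu-L}$. For fixed $z$ and $y$, this applies to
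$$\sum_l\frac{w_{z_l}}{w_z}a_{zz_l}^2,\qquad\sum_ia_{z_iy}^2,\qquad\sum_iv_i^2.$$
The terms of the first sum are at most 1 because $a_{zz_l}=0$ when $w_{z_l}>w_z$. By (4), the three means are at most $1/s$, $1/s$ and 2.

Moreover, $\mathbb E|I|\le e^{2m}/s$. By the Mecke formula, the expected number of atoms that violate one of the first two conditions in (2) is at most $2\,\mathbb E|I|\,e^{2/s-L}$. Also $\mathbb P(|I|>e^L)\le e^{-L}\,\mathbb E|I|$. Thus (2) fails with probability at most
$$Cs^{-1}e^{2m+4/s-L}\le e^{-L/2}.$$

When (2) holds, apply Lemma 4 to the $(1,m)$-bounded function $v\mapsto H(\sum_iv_ie_{z_i})$. This gives $|J_s|\le Cm^6/s^2$.

In all cases $|J_s|\le4e^m|\Lambda^s|^2$. Every cumulant of $|\Lambda^s|$ is at most $e^m$, so $\mathbb E|\Lambda^s|^4\le Ce^{4m}$. By Cauchy–Schwarz, the failure event contributes at most $Ce^{3m-L/4}\le C$ to $\mathbb E|J_s|$.

**Extrapolating**: We have shown that $|s^2\Psi(s)|\le Cm^6$ on $[0,1]$. The second derivative of $s^2\Psi(s)$ at 0 is $2\Psi(0)\ge\sigma$. Lemma 1 bounds it by $Cm^{10}$. ∎

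*Proof of Proposition 1.* The first bound is in Lemma 3. For $j\ge2$, repeated use of Lemma 3 shows that $\partial_{z_1\cdots z_{j-2}}H$ is $((Cm^2)^{j-2},m)$-bounded. Apply Lemma 5 to it, square, and sum against $\Lambda_{z_1}\cdots\Lambda_{z_{j-2}}$. ∎

### A.2 Proof of Theorem 1

For a statistic $g$ of independent draws from $P$, write $F_g(P)=\mathbb E_Pg$. Call $g:\mathcal Z^R\to\mathbb R$ *admissible* if $|g|\le N$ and, for every $P$, both $|F_g(P)|\le1$ and $\mathbb E_Pg^2\le N$.

**Lemma 6.** Let $g$ be a symmetric function of $d$ draws from a finite set. If $|F_g(P)|\le1$ for all $P$, then $|g|\le(2e)^d$.

*Proof.* Extend $F_g$ as a homogeneous polynomial of degree $d$, so that $|F_g(\Lambda)|\le|\Lambda|^d$ for $\Lambda\ge0$. Polarization gives
$$d!\,g(z_1,\dots,z_d)=\sum_{J\subseteq[d]}(-1)^{d-|J|}F_g\Big(\sum_{i\in J}e_{z_i}\Big).$$
Hence $|g|\le2^dd^d/d!\le(2e)^d$. ∎

**Lemma 7.** If $g$ is admissible, then $\delta_n(F_g)\le C\sqrt{n_0/n}$.

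*Proof.* Symmetrizing $g$ preserves admissibility. Let $\gamma(\xi)$ be the average of $g$ over all size-$R$ subsamples of the multiset $\xi$, or 0 if $|\xi|<R$. Then
$$H(tP)=\mathbb P(\mathrm{Poi}(t)\ge R)\,F_g(P),$$
so $|H|\le1$ at all nonnegative arguments.

Fix $P$ and put $\Lambda=RP$. Since $\mathbb P(\mathrm{Poi}(R)\ge R)\ge1/2$, it suffices to estimate $H(\Lambda)$. We may use $\mathrm{Poi}(n/2)$ cases, because this number exceeds $n$ with probability at most $2/n$ and the final estimate is clipped. We treat the two terms of $n_0$ separately. In each case we may assume that $n$ exceeds a large constant times that term, since otherwise the estimate 0 suffices.

**First term**: Let $m=\log(NR)$, so that $H$ is $(1,m)$-bounded. Let $t=n/(2R)$. Retain each case with probability $1/t$, and average $\gamma$ over this thinning. The resulting statistic is a kernel for $H(\cdot/t)$, evaluated on data with intensity $t\Lambda$. It is unbiased, and by (1) its variance is
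$$\sum_{j\ge1}t^{-j}\|\partial^jH\|_\Lambda^2/j!.$$
By (1) and Jensen's inequality, each $\|\partial^jH\|_\Lambda^2/j!$ is at most $\mathbb E\gamma^2\le N$. Together with Proposition 1, this bounds it by $(Cm^{10}\Gamma)^j$ for every $j\ge1$. The geometric series sums to at most $CR\,\Gamma m^{10}/n$.

**Second term**: Now let $m=\min\{R,\log N\}$. By Lemma 6, $|\gamma|\le\min\{N,(2e)^R\}\le e^{2m}$. The function
$$H_2(\Lambda')=\big(H(\Lambda'/2)-H(\Lambda)\big)^2$$
takes values in $[0,4]$ for $\Lambda'\ge0$. It has a kernel bounded by $4e^{4m}$: split the points into two groups by fair coins, multiply the two values of $\gamma-H(\Lambda)$, and average over the coins.

Atomize $2\Lambda$ with $w\equiv m/R$, and let $\psi(s)=\mathbb EH_2((2\Lambda)^s)$. Lemma 2(ii) gives $\psi(0)=0$ and $|\psi|\le e^{Cm}$ on $\{|s|\le2\}$. By Lemma 1, $\psi(s)\le Cm^2s$ on $[0,1]$.

For $s=4R^2/(mn)$, the atoms are $\mathrm{Poi}(n/2)$ independent draws from $P$. So $H((2\Lambda)^s/2)$ can be computed from the data. Its mean squared error is $\psi(s)\le CR^2m/n$. ∎

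For distributions $\mu,\mu'$ on $\mathcal Z^R$, define the jointly convex divergence
$$\Delta(\mu,\mu')=\sum\frac{(\mu-\mu')^2}{\mu+\mu'}=\max_{|\varphi|\le1}\big\{2(\mu-\mu')\varphi-(\mu+\mu')\varphi^2\big\},\tag{5}$$
where $\mu\varphi$ denotes an expectation. It dominates $\sum(\sqrt\mu-\sqrt{\mu'})^2$, so the usual Hellinger bound gives
$$\mathrm{TV}(\mu^{\otimes N},\mu'^{\otimes N})\le\sqrt{N\Delta(\mu,\mu')}.\tag{6}$$
For populations we abbreviate $\Delta(\Pi^{(R)},\Pi'^{(R)})$ to $\Delta(\Pi,\Pi')$.

We use the minimax theorem of Fan (1953) in the following form. If a function is concave and continuous in a variable ranging over a compact convex set, and affine in a second variable ranging over any convex set, then the maximum over the first commutes with the infimum over the second.

**Lemma 8.** Let $0<\epsilon\le1$, and suppose that
$$|\Pi T-\Pi'T|\le4\epsilon\quad\text{whenever}\quad N\Delta(\Pi,\Pi')\le1/4.\tag{7}$$
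Then there is a statistic $g$ such that $g/65$ is admissible and $|F_g-T|\le2\epsilon$ everywhere. Consequently, $\delta_n(T)\le2\epsilon+C\sqrt{n_0/n}$.

*Proof.* If $N\Delta(\Pi,\Pi')>1/4$, apply (7) to $\Pi$ and $(1-s)\Pi+s\Pi'$, with $s=1/(4N\Delta(\Pi,\Pi'))$. By convexity, all pairs therefore satisfy
$$\Pi T-\Pi'T\le4\epsilon+16\epsilon N\Delta(\Pi,\Pi').$$
Insert (5) and apply the minimax theorem. We obtain one $\varphi$, with $|\varphi|\le1$, such that for all $P,P'$,
$$T(P)-T(P')\le4\epsilon+16\epsilon N\big(2F_\varphi(P)-2F_\varphi(P')-\mathbb E_P\varphi^2-\mathbb E_{P'}\varphi^2\big).$$
Taking $P=P'$ gives $\mathbb E_P\varphi^2\le1/(8N)$. Dropping the last two terms shows that $T-32\epsilon NF_\varphi$ has range in an interval of length $4\epsilon$.

Let $c$ be the midpoint of this interval and $g=32\epsilon N\varphi+c$. Then $|F_g-T|\le2\epsilon$, $|F_g|\le3$, $\operatorname{Var}_Pg\le128N$ and $|g|\le64N+3$. So $g/65$ is admissible, and Lemma 7 gives the last claim. ∎

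*Proof of Theorem 1.* If $N\Delta(\Pi,\Pi')\le1/4$, the two pooled laws are within total variation $1/2$ by (6). Integrating the triangle inequality against their minimum shows that any estimator satisfies
$$\tfrac12|\Pi T-\Pi'T|\le\mathbb E_\Pi|\hat\theta-\Pi T|+\mathbb E_{\Pi'}|\hat\theta-\Pi'T|.$$
So (7) holds with $\epsilon=\varepsilon_{N,R}(T)\le1$, and Lemma 8 applies. If this error is zero, let $\epsilon\downarrow0$.

It remains to compare $n_0$ with $n_{\rm eff}$. If $\log N\le\log^2R$, then $\log^{10}(NR)\le C\log^{20}R$. Otherwise $j=\lfloor\log R\rfloor+2$ has $R^{j-2}\le N$. Then $\Gamma\ge R^{1-2/j}\ge R/e^2$, so $n_0\le e^2n_{\rm eff}$. ∎

### A.3 Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Let $N\Delta(\Pi,\Pi')\le1/4$ and $d=|\Pi T-\Pi'T|$. Mix both populations with the same agent, $P_+$ or $P_-$, so that the midpoint of their values becomes zero. The original populations keep weight $s\ge c/2$, and the new values are $\pm sd/2$.

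Mixing does not increase $\Delta$. By (6), the two error probabilities of the procedure sum to at least $1/2$. Hence $sd/4\le2\epsilon$, and (7) holds with $4\epsilon/c$ in place of $\epsilon$. Apply Lemma 8, noting that the claim is trivial if $4\epsilon/c>1$. ∎

*Proof of Theorem 3.* Suppose that the conclusion fails. By (6), the two mixtures have $\Delta\ge1/(100N)$ for every choice of $\Pi_0',\Pi_1'$. By the minimax theorem, one $\varphi$ in (5) attains this lower bound for all choices.

Put $s=(1-\eta)(\Pi_0F_\varphi-\Pi_1F_\varphi)$. Taking $\Pi_0'$ and $\Pi_1'$ to be point masses at $P$ and $P'$ gives
$$2s+2\eta\big(F_\varphi(P)-F_\varphi(P')\big)-\eta\big(\mathbb E_P\varphi^2+\mathbb E_{P'}\varphi^2\big)\ge\frac1{100N}.$$
Hence $s\ge1/(200N)$, $\mathbb E_P\varphi^2\le s/\eta$, and $\sup F_\varphi-\inf F_\varphi\le s/\eta$.

Let $g=(\eta/s)(\varphi-\inf F_\varphi)$. Then $F_g\in[0,1]$, $\operatorname{Var}_Pg\le200N$ and $|g|\le400N$. By Lemma 7 applied to $g/400$, some $[0,1]$-valued statistic of $n$ cases estimates $F_g$ with error $C\sqrt{n_0/n}$. Therefore
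$$\eta\le\Pi_0F_g-\Pi_1F_g\le\mathrm{TV}(\Pi_0^{(n)},\Pi_1^{(n)})+2C\sqrt{n_0/n}.$$
This contradicts the hypothesis when the constant in the theorem is large enough. ∎

### A.4 Proof of Theorem 2

Fix $j\ge3$ and take $\mathcal X=[k]$. Unmarked vector norms are Euclidean. Define an agent's residual vector and distance from uniformity by
$$u_x(P)=\sqrt k\,\big(P(x,1)-P(x,0)\big),\qquad\chi(P)^2=2k\|P\|^2-1.$$
Then $\|u(P)\|\le\min\{\chi(P),\sqrt k\}$. For $\rho\in(0,1]$ and $\sigma\in\{\pm1\}^k$, let
$$P_\sigma(x,y)=\frac{1+\rho\sigma_x(2y-1)}{2k}.$$
This agent has $u=\rho\sigma/\sqrt k$ and $\chi=\rho$.

Our scores multiply a random form in $u$ by a cutoff $\alpha$. The form makes single-agent estimation hard, and the cutoff keeps the score bounded.

**Lemma 9.** There are $c_j,k_j>0$ such that the following holds for $k\ge k_j$. Let $\alpha$ map agents to $[0,1]$, with $\alpha(P_\sigma)\ge1/2$ for all $\sigma$. Then there is a $j$-linear form $\Phi$ on $\mathbb R^k$ satisfying
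$$|\Phi(v_1,\dots,v_j)|\le\prod_i\|v_i\|,\qquad\Phi(e_{x_1},\dots,e_{x_j})^2\le\frac{\log k}k,\tag{8}$$
such that $T(P)=\alpha(P)\,\Phi(u/\rho,\dots,u/\rho)$ has $\delta_n(T)\ge c_j$ for all $n\le k^{1-1/j}/(4\rho^2)$.

*Proof.* By monotonicity, take the largest such $n$. Draw $s\in\{\pm1\}$ and $\sigma$ uniformly and independently. Put $\theta=\sigma/\sqrt k$, $\lambda=2^{-j}/10$, and
$$W=s\lambda\sqrt k\,\theta^{\otimes j}+\Xi,$$
where $\Xi$ has independent standard Gaussian entries. Let $\Phi=W/(C_j\sqrt k)$, and let $T_W$ be the corresponding function.

Take $C_j$ large. A union bound over the entries, and over $j$-tuples from a $1/(2j)$-net of the sphere, gives (8) with probability tending to 1 as $k\to\infty$. Since $\langle\Xi,\theta^{\otimes j}\rangle$ is standard Gaussian, we also have $sT_W(P_\sigma)\ge c:=\lambda/(4C_j)$ with probability tending to 1.

Let $D$ consist of $\mathrm{Poi}(2n)$ cases from $P_\sigma$. Suppose that $\delta_n(T_W)<c/20$ for every $W$ satisfying (8). These $W$ form a compact set, and $T_W$ is continuous in $W$ uniformly over agents. So we can choose estimators with error at most $c/10$ measurably in $W$, from a finite list. By Chebyshev's inequality, the sign of the estimate recovers $s$ from $(W,D)$ with probability above $0.9$ for large $k$. We show that this is impossible.

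Given $D$ and $s$, the law of $W$ is a Gaussian location mixture. Its $\chi^2$ divergence from the law of $\Xi$, averaged over $D$, is
$$\mathbb E\exp(\lambda^2kq^j)-1,\qquad q=\langle\sigma,\sigma'\rangle/k,$$
where $\sigma,\sigma'$ are independent posterior draws given $D$.

By Poissonization, the products $\sigma_x\sigma_x'$ are i.i.d. signs with mean $\tau=\mathbb E(\mathbb E[\sigma_x\mid D])^2$. Context $x$ receives $2n/k$ cases on average. Each decision has KL divergence at most $\rho^2$ from a fair coin. Pinsker's inequality therefore gives
$$\tau\le2I(\sigma_x;D)\le4n\rho^2/k\le k^{-1/j}.$$
Since $|q-\tau|\le2$, we have $|q|^j\le2^j\tau^j+4^j(q-\tau)^2$. By Hoeffding's lemma, $\sqrt k(q-\tau)$ is sub-Gaussian with variance proxy 1. Hence
$$\mathbb E\exp(\lambda^2kq^j)\le e^{1/800}(1-2/100)^{-1/2}<1.02.$$
For either value of $s$, the law of $(W,D)$ is thus within total variation $\frac12\sqrt{0.02}$ of the same product law. No rule recovers $s$ with probability above $0.58$, a contradiction. ∎

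Below, $R$ is large in terms of $j$, and $\ell$ is the smallest odd integer with $\ell\ge12j\log R$. By Hoeffding's inequality, the majority of $\ell$ independent tests, each correct with probability at least $0.8$, errs with probability at most $R^{-2j}$.

*Proof of Theorem 2(a).* Set
$$r=\Big\lfloor\frac R{2\ell+j}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\Big(\frac r{300}\Big)^2,\Big(\frac N{\log^3R}\Big)^{2/(j-2)}\Big\}\Big\rfloor,\qquad\rho^2=\frac{300\sqrt k}r.$$
Then $k\ge k_j$, $\rho\le1$ and $\sqrt k/\rho\le R$.

**The cutoff**: Let $\hat P_1,\hat P_2$ be the empirical laws of two independent batches of $r$ cases, and let $P_0$ be uniform on $\mathcal Z$. The statistic $2k\langle\hat P_1-P_0,\hat P_2-P_0\rangle$ has mean $\chi^2$.

The covariance $\Sigma$ of $\sqrt{2k}\,\hat P_1$ satisfies $\Sigma\preceq\operatorname{diag}(2kP)/r$. With $M=\max\{\rho,\chi\}$, this gives
$$\|\Sigma\|_F\le\sqrt{2k}\,(1+\chi)/r\le M^2/100.$$
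So the statistic has variance at most $2\chi^2\|\Sigma\|_F+\|\Sigma\|_F^2\le M^4/40$.

Accept when the statistic is at most $2\rho^2$. By Chebyshev's inequality, this happens with probability at least $0.9$ if $\chi=\rho$, and at most $0.1$ if $\chi\ge2\rho$. Let $\alpha(P)$ be the probability that a majority of $\ell$ independent repetitions accept. Then $\alpha(P_\sigma)\ge1/2$, and $\alpha\le R^{-2j}$ when $\chi\ge2\rho$.

Take $T$ from Lemma 9. If $\chi<2\rho$, then $|T|\le2^j$. Otherwise $|T|\le R^{-2j}R^j\le1$. So $2^{-j}T$ is a score.

**The pooled estimator**: From $j$ further batches of size $r$, form the empirical residual vectors $\hat u_1,\dots,\hat u_j$. Let
$$g=\mathbf 1\{\text{the majority accepts}\}\;\Phi(\hat u_1/\rho,\dots,\hat u_j/\rho).$$
This uses at most $R$ cases, and $F_g=T$. If $\chi\ge2\rho$, then $\mathbb E_Pg^2\le R^{-2j}R^{2j}=1$.

Now suppose that $\chi<2\rho$. Put $v=u/\rho$ and $E=\operatorname{diag}(\sqrt k\,P(X=x))$. Then $\|v\|\le2$ and
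$$\mathbb E[\hat u_i\hat u_i^\top]/\rho^2\preceq vv^\top+E,\qquad\operatorname{tr}E=\sqrt k,\qquad\|E\|_{\rm op}\le\|E\|_F\le\sqrt{1+\chi^2}\le\sqrt5.$$
It follows that $\mathbb E_Pg^2\le\langle\Phi,(vv^\top+E)^{\otimes j}\Phi\rangle$. Expand the tensor power, and consider a term with $i$ factors equal to $E$.

- If $i=0$, the term is at most $4^j$.
- If $1\le i\le j-1$, fix the indices in all but one of these factors, and sum over the last using the first bound in (8). The term is at most $4^j\|E\|_{\rm op}(\operatorname{tr}E)^{i-1}\le4^j\sqrt5\,k^{(j-2)/2}$.
- If $i=j$, the second bound in (8) gives at most $(\operatorname{tr}E)^j(\log k)/k=k^{(j-2)/2}\log k$.

Thus $\mathbb E_Pg^2\le C_jN/\log^2R$ for every $P$. The average of $g$ over the $N$ agents is unbiased for $\Pi T$, with error at most $C_j/\log R$.

Finally, Lemma 9 applies to all $n$ up to
$$\frac{k^{1-1/j}}{4\rho^2}=\frac{r\,k^{(j-2)/(2j)}}{1200}\ge c_j\,\frac{R\min\{N,R^{j-2}\}^{1/j}}{\log^2R}.\qquad∎$$

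For part (b), the cutoff must work when an agent almost never sees the same context twice. We use the following published result.

**Fact.** Fix any binary relation on a finite alphabet. For every $t\ge2$, there is a function $p$ of $t$ letters, with values in $[0,1]$, that has two properties:

- It is within $0.1$ of the indicator that no two distinct positions hold related letters.
- It is a sum of functions that each depend on at most $C_*t^{2/3}$ positions, where $C_*$ is universal.

Indeed, a related pair can be detected with $O(t^{2/3})$ quantum queries. This is the algorithm of Ambainis (2007), stated for general relations by Magniez, Santha and Szegedy (2007, Section 4.1); the framework of Magniez et al. (2011) gives it without logarithmic factors. The acceptance probability of a $q$-query algorithm is a sum of functions of at most $2q$ positions (Beals et al., 2001). We use only the existence of $p$, and our estimator is classical.

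*Proof of Theorem 2(b).* Let $m=\min\{R,\log N\}\ge\log^2R$ and $b=\lfloor R/m\rfloor$. Let $t$ be the largest even integer with $C_*\ell t^{2/3}\le m/10$. Set $\rho=1$ and $k=5(tb)^2$. Then
$$c_jR^2m/\log^3R\le k\le R^3.$$

**The cutoff**: A letter is a block of $b$ cases, and two blocks are related if they share a value of $Z$. Let $\alpha_0$ be the mean of $p$ on $t$ i.i.d. blocks, and put $\alpha=\mathbb P(\mathrm{Bin}(\ell,\alpha_0)>\ell/2)$.

As a function of an arbitrary law on blocks, $\alpha$ is a $[0,1]$-valued polynomial of degree $d\le m/10$. After homogenization, it is the mean of a symmetric statistic of $d$ blocks. By Lemma 6, this statistic is bounded by $(2e)^{m/10}\le N^{0.17}$. It uses at most $R/10$ cases. We evaluate $\alpha$ at the block law $P^{\otimes b}$.

Each $P_\sigma$ is uniform on $k$ points. A repeat among $tb$ cases has probability at most $(tb)^2/(2k)=0.1$, so $\alpha_0\ge0.81$.

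For general $P$, count the equal pairs with one case in the first $t/2$ blocks and one in the rest. This count has mean
$$\mu=(tb/2)^2\|P\|^2=(1+\chi^2)/40.$$
Its variance is at most $\mu+2(tb/2)^3\sum_zP_z^3\le\mu+2\mu^{3/2}$. If $\chi\ge200$, Chebyshev's inequality shows that the count is zero with probability at most $0.1$, so $\alpha_0\le0.19$.

Therefore $\alpha(P_\sigma)\ge1/2$, and $\alpha\le R^{-2j}$ when $\chi\ge200$. Take $T$ from Lemma 9. Since $k^{j/2}\le R^{3j/2}$, we have $|T|\le200^j$, so $200^{-j}T$ is a score.

**The pooled estimator**: Multiply the statistic for $\alpha$ by $\Phi(\hat u_1,\dots,\hat u_j)$, where each $\hat u_i$ uses one further case. The product uses at most $R$ cases and has mean $T(P)$. Its modulus is at most $N^{0.17}R^{3j/2}\le N^{0.2}$. Its average over the agents thus has error at most $N^{-0.3}\le1/\log R$. Lemma 9 applies to all $n\le k^{1-1/j}/4$, which proves (b). ∎

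*Proof of the last claim of Theorem 2.* Let $J=\lceil4/\omega\rceil$. If $\log N\ge\log^2R$, use (b) with $j=J$, together with $R\le n_{\rm eff}\le R^2\min\{R,\log N\}$.

Otherwise $n_{\rm eff}\le R\,\Gamma\log^2R$. If $N\le R^{J-2}$, the maximum defining $\Gamma$ is attained at some $j\le J$. If $N>R^{J-2}$, the term $j=J$ equals $R^{1-2/J}\ge\Gamma R^{-2/J}$. In either case, (a) with some $j\le J$ covers all $n$ up to $c\,n_{\rm eff}R^{-2/J}/\log^4R$, where $c$ depends only on $\omega$. Since $n_{\rm eff}\ge R$, this exceeds $n_{\rm eff}^{1-\omega}$ for large $R$. ∎
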